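\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title[POWER MEAN DIVERGENCES]{SHARP INEQUALITIES AMONG POWER MEAN DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Power mean; Divergence measures; Csisz\'{a}r's $f$-divergence; Comparison of means; Best constants; Information inequalities.}
\subjclass[2020]{94A17; 26E60; 26D07}

\begin{document}

\begin{abstract}
Taneja proved a chain of inequalities among five divergence measures formed from the \textit{square-root}, \textit{arithmetic}, \textit{geometric} and \textit{harmonic means}, and a second chain among their auxiliary measures. We replace the square-root and harmonic means by \textit{power means} of orders $r>1$ and $s<0$, and find exactly when each chain holds. For the first chain the condition is $r\leqslant 1-s\leqslant (r-1)/(2^{1-1/r}-1)$. That chain is also extended to the four orders $r,u,1-u,1-r$, where $r>u\geqslant1$. We then prove a comparison theorem for three families of divergences, one of which allows arbitrary orders at least $1/2$. Within each family, two explicit numbers decide whether one normalized divergence lies below another, and the best constants in both directions come from two limits and at most one critical value. As an application, Taneja's first chain is refined by new terms of optimal orders.
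\end{abstract}

\maketitle

\section{Differences of Means of Order $t$}

For $a,b>0$ and real $t$, the \textit{power mean} of order $t$ is
\[
M_t(a,b)=\begin{cases}\left(\dfrac{a^t+b^t}{2}\right)^{1/t},& t\ne0,\\[2mm] \sqrt{ab},& t=0.\end{cases}
\]
The orders $-1,0,1,2$ give the harmonic, geometric, arithmetic and square-root means $H,G,A,S$. Since $M_t$ increases with $t$, the divided differences
\begin{equation}\label{dd}
d_{r,s}(a,b)=\frac{M_r(a,b)-M_s(a,b)}{r-s},\qquad
d_{r,r}(a,b)=\frac{\partial M_r(a,b)}{\partial r},
\end{equation}
are nonnegative. They are symmetric in $r$ and $s$.

Sharp bounds are known for many quotients of two differences that have an order in common. For $a\ne b$ and $0<s<u<r$, the inequalities
\begin{equation}\label{kouba}
\frac{2^{-1/r}-2^{-1/s}}{2^{-1/u}-2^{-1/s}}<\frac{M_r-M_s}{M_u-M_s}<\frac{r-s}{u-s}
\end{equation}
were proved by Wu and Debnath \cite{wud} for $u\geqslant1$, and by Kouba \cite{kou} for $4u+2s\geqslant3$. Wu and Debnath also found the range of $(M_r-G)/(A-G)$. Kouba treated $(M_r-G)/(M_u-G)$ in parameter regions where this quotient is monotone. In the inequalities studied here, the two differences need not have a common order, and their quotient need not be monotone.

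\section{Power Mean Divergence Measures}

Fix $n\geqslant2$, and let $\Gamma_n$ denote the set of probability distributions $P=(p_1,\dots,p_n)$ with positive entries. For $P,Q\in\Gamma_n$ we use two kinds of measures.

\medskip
\textbf{$\bullet$ Power mean divergence}
\[
D_{r,s}(P\|Q)=\sum_{i=1}^n q_i\,f_{r,s}\Bigl(\frac{p_i}{q_i}\Bigr),\qquad f_{r,s}(x)=d_{r,s}(x,1).
\]

\textbf{$\bullet$ Auxiliary measure}
\[
\xi_{r,s}(P\|Q)=\sum_{i=1}^n q_i\,g_{r,s}\Bigl(\frac{p_i}{q_i}\Bigr),\qquad g_{r,s}(x)=(x-1)f'_{r,s}(x)-f_{r,s}(x).
\]

An inequality between measures written without arguments is asserted for all $P,Q\in\Gamma_n$. In the notation of Taneja \cite{tan1},
\[
D_{2,1}=M_{SA},\qquad D_{2,-1}=\tfrac13M_{SH},\qquad D_{2,0}=\tfrac12M_{SG},
\]
\[
D_{1,-1}=\tfrac14\Delta,\qquad D_{1,0}=h,\qquad D_{1,1}=I,
\]
where $\Delta$ is the \textit{triangular discrimination}, $h$ the \textit{Hellinger discrimination} and $I$ the \textit{Jensen--Shannon divergence}. Up to constant factors, the measures $D_{t,1}$ with $t>0$ are those of \"{O}sterreicher and Vajda \cite{osv}. Differences with two free orders were studied for their metric properties by Fuglede \cite{fug}.

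The main theorem of \cite{tan1}, numbered 5.1 there, states that
\begin{equation}\label{taneja}
M_{SA}\leqslant\tfrac13M_{SH}\leqslant\tfrac14\Delta\leqslant\tfrac12M_{SG}\leqslant h,
\end{equation}
and that the corresponding auxiliary measures are ordered in the same way. Taneja later obtained longer chains by adjoining other particular means, such as the Heronian, contra-harmonic and some Gini means \cite{tan2,tan3,tan4}.

We let the orders vary instead. Theorem \ref{main} finds all $r>1$ and $s<0$ for which $M_r$ and $M_s$ can replace $S$ and $H$ in each of Taneja's two chains. Theorem \ref{four} moves $A$ and $G$ as well, in the chain \eqref{taneja}. Theorem \ref{comp} settles the comparison of any two divergences within each of three families, with best constants, and Theorem \ref{refine} applies it to refine \eqref{taneja}.

\section{Csisz\'{a}r's $f$-Divergence and Power Mean Divergence Measures}

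Both kinds of measures have the form introduced by Csisz\'{a}r \cite{csi},
\[
C_\phi(P\|Q)=\sum_{i=1}^nq_i\,\phi\Bigl(\frac{p_i}{q_i}\Bigr),
\]
although their generators need not be convex. The next fact is standard; compare Sason and Verd\'{u} \cite{sav}.

\begin{property}\label{point}
Let $\phi$ be differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$. Then $C_\phi\geqslant0$ if and only if $\phi\geqslant0$.
\end{property}

\begin{proof}
Sufficiency is clear. For necessity, take $q_1=\varepsilon$ and $p_1=\varepsilon x$, and spread the remaining masses uniformly. Then $C_\phi(P\|Q)=\varepsilon\phi(x)+o(\varepsilon)$ as $\varepsilon\to0$.
\end{proof}

This applies to all linear combinations of the $f_{r,s}$ and $g_{r,s}$. We have
\[
f_{r,s}(x)=xf_{r,s}(1/x),\quad g_{r,s}(x)=g_{r,s}(1/x),\quad g_{r,s}'(x)=(x-1)f''_{r,s}(x).
\]
It is therefore enough to consider $0<x\leqslant1$, and we always write
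\[
x=e^{-2y},\qquad y\geqslant0.
\]
Monotonicity is meant in the weak sense unless it is called strict. Put
\[
m_t(y)=(\cosh ty)^{1/t},\qquad w_t(y)=(\cosh ty)^{1/t-2},\qquad m_0=w_0=1.
\]
These functions are real analytic in $(t,y^2)\in\mathbb R\times[0,\infty)$. We have $M_t(x,1)=e^{-y}m_t(y)$, and differentiation gives $4x^{3/2}\partial_x^2M_t(x,1)=(t-1)w_t(y)$. Hence
\begin{equation}\label{W}
W_{r,s}(y):=4x^{3/2}f''_{r,s}(x)=\frac{(r-1)w_r(y)-(s-1)w_s(y)}{r-s},
\end{equation}
where the limit is taken if $r=s$.

Two numbers describe $f_{r,s}$ at the ends of $(0,1)$. The first is
\begin{equation}\label{kappa}
\kappa(r,s)=2(r^2+rs+s^2)-3(r+s).
\end{equation}
The expansions
\[
m_t=1+\frac{t}{2}y^2+\frac{3t^2-2t^3}{24}y^4+O(y^6),\qquad
w_t=1-\frac{2t^2-t}{2}y^2+O(y^4)
\]
show that, as $y\to0$,
\begin{equation}\label{local}
\begin{aligned}
e^yf_{r,s}(x)&=\frac{y^2}{2}-\frac{\kappa(r,s)}{24}y^4+O(y^6),\\
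W_{r,s}(y)&=1-\frac{\kappa(r,s)+1}{2}y^2+O(y^4).
\end{aligned}
\end{equation}
In particular, any quotient $f_{r,s}/f_{u,v}$ or $g_{r,s}/g_{u,v}$ tends to $1$ as $x\to1$. Thus, whenever $D_{r,s}\leqslant D_{u,v}$ or $\xi_{r,s}\leqslant\xi_{u,v}$ holds, its constant $1$ is the best possible.

The second number is $\ell(r,s)=\ell(s,r)>0$, defined by
\begin{equation}\label{ell}
\ell(r,s)=\begin{cases}
(2^{-1/r}-2^{-1/s})/(r-s),& rs>0,\ r\ne s,\\
2^{-1/r}r^{-2}\ln2,& r=s\ne0,\\
2^{-1/r}/(r-s),& s\leqslant0<r.
\end{cases}
\end{equation}
As $x\to0$, we have $f_{r,s}(x)\to\ell(r,s)$ if at least one order is positive, and $f_{r,s}(x)/x\to\ell(r,s)$ if both are negative.

To compare the functions $w_t$, put
\[
\tau_t(y)=-\frac{w_t'(y)}{w_t(y)}=(2t-1)\tanh ty.
\]
For $t\notin\{0,\frac12\}$ and $y>0$,
\begin{equation}\label{tau}
(\ln|\tau_t|)'=\frac{2t}{\sinh 2ty},\qquad
(\ln|w_t'|)'=\frac{2t}{\sinh 2ty}-\tau_t.
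\end{equation}
The fraction in \eqref{tau} is a strictly decreasing function of $|t|$. So for $t,u\notin\{0,\frac12\}$, the quotient $\tau_t/\tau_u$ is constant if $|t|=|u|$ and strictly monotone otherwise.

\begin{property}\label{wprop}
Let $u>\frac12$ and $\min\{0,1-u\}\leqslant t<u$. Then $w_t/w_u$ increases with $y$, so that $w_t\geqslant w_u$. If moreover $t\notin\{0,\frac12\}$, then $(\ln|w_u'/w_t'|)'<0$ for $y>0$.
\end{property}

\begin{proof}
If $0\leqslant t\leqslant\frac12$, then $\tau_t\leqslant0\leqslant\tau_u$. Otherwise $\tau_t=|2t-1|\tanh(|t|y)$ with $|2t-1|\leqslant2u-1$. In both cases $|t|<u$ and $\tau_t\leqslant\tau_u$. This gives the first assertion, and with \eqref{tau} it gives the second.
\end{proof}

\begin{example}\label{exA}
For every real $t$ we have $W_{t,1}=w_t>0$, so $f_{t,1}$ is convex. As $x\to0$, the pair $(M_t(x,1),\partial_xM_t(x,1))$ tends to $(2^{-1/t},0)$ if $t>1$, and to $(0,2^{-1/t})$ if $t<0$. In both cases
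\begin{equation}\label{gzero}
g_{t,1}(0+)=\frac{1-2^{-1/t}}{t-1}.
\end{equation}
\end{example}

\begin{example}\label{exG}
For $t\geqslant\frac12$ we have $0<w_t\leqslant1$. Hence
\[
W_{t,0}=\frac{1+(t-1)w_t}{t}>0,
\]
and $f_{t,0}$ is convex. The function $W_{t,0}$ increases if $\frac12\leqslant t\leqslant1$ and decreases if $t\geqslant1$.
\end{example}

\begin{example}
For $r>u>s$,
\begin{equation}\label{mix}
f_{r,s}=\frac{r-u}{r-s}\,f_{r,u}+\frac{u-s}{r-s}\,f_{u,s}.
\end{equation}
Taking $u=1$, we see that $f_{r,s}$ is convex when $r>1>s$.
\end{example}

\section{Bounds on Derivatives with Respect to the Order}

This section concerns the function
\[
k(t,\eta)=\frac1{y^2}\,\frac{\partial m_t(y)}{\partial t}=\frac12+\frac{t-t^2}{4}\,\eta+O(\eta^2),\qquad \eta=y^2,
\]
which is real analytic on $\mathbb R\times[0,\infty)$. Its derivatives are controlled by a few functions of one variable. For $z>0$, let $\theta=z\,d/dz$ and
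\[
Y=z\tanh z,\qquad K=Y-\ln\cosh z,\qquad Z=\theta K=\frac{z^2}{\cosh^2z}=z^2-Y^2,
\]
\[
E=\frac ZK,\qquad U=E+Y-2,\qquad N=\theta U,\qquad B=Y+U,\qquad\sigma=z^2-Y.
\]
Here $K$, $E$ and $\sigma$ are positive. All these functions extend analytically to $z=0$, with $E(0)=2$ and $U(0)=0$. Also $Z/Y=2z/\sinh2z<1$.

From $\theta Z=(2-2Y)Z$ and $E=2+U-Y$ we obtain
\begin{equation}\label{ode}
\theta Y=Y+Z,\qquad \theta E=-EB,\qquad N=\theta Y-EB=\sigma-2U-U^2.
\end{equation}

\begin{property}\label{ric}
For $z>0$,
\[
U>0,\qquad 0<N<4U,\qquad\theta N<4N,\qquad E<2,\qquad B>2K.
\]
\end{property}

\begin{proof}
We use the following observation. Suppose that $\omega\in C^1[0,\infty)$, that $\omega(0)=0$, and that $\theta\omega+c\,\omega>0$ on $(0,\infty)$ for some function $c\geqslant0$. Then $\omega>0$ on $(0,\infty)$. Indeed, if $\omega(z_0)\leqslant0$, the minimum of $\omega$ over $[0,z_0]$ is attained at a point of $(0,z_0]$. At that point $\omega\leqslant0$ and $\theta\omega\leqslant0$, a contradiction.

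By \eqref{ode}, $\theta U+(E+Y)U=\sigma>0$, so $U>0$. Differentiating the last identity in \eqref{ode} gives
\[
\theta N+2(1+U)N=\theta\sigma=\sigma+Y^2>0,
\]
so $N>0$. Next,
\[
\frac{\theta\sigma}{z^4}=\int_0^1\Bigl(\frac{\tanh\lambda z}{z}\Bigr)^2d\lambda+\Bigl(\frac{\tanh z}{z}\Bigr)^2
\]
is decreasing, that is, $\theta^2\sigma\leqslant4\theta\sigma$. Therefore $\omega=4N-\theta N$ satisfies
\[
\theta\omega+2(1+U)\omega=4\theta\sigma-\theta^2\sigma+2N^2>0.
\]
Thus $\theta N<4N$, and integration from $0$ gives $N<4U$.

Since $\theta E=-EB<0$, we have $E<2$. Finally $\theta(Y-2K)=Y-Z>0$, so $B>Y>2K$.
\end{proof}

\begin{property}\label{key}
For $z>0$,
\[
\tfrac14(5-E)^2N<(B+2N)\,\theta Y.
\]
\end{property}

\begin{proof}
Let $V=2-E=Y-U$, so that $0<V<2$, and put $C=\frac14(3+V)^2-2\theta Y$. We have to show that $NC<B\,\theta Y$. As $B\,\theta Y>Y(Y+Z)$, it suffices to show that $NC\leqslant Y(Y+Z)$. Note that
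\[
C\leqslant\tfrac94+2V-2Y=\tfrac94-2U.
\]

Suppose that $Y\leqslant3$. From $\sigma=N+2U+U^2>\frac32N$ we get $NC<\frac32\sigma$. Since $\sigma=Y^2+Z-Y$,
\[
Y(Y+Z)-\tfrac32\sigma=\tfrac12(3-Y)(Y-Z)+\tfrac12YZ>0.
\]

Suppose that $Y>3$. Then $U>Y-2>1$, so $C<1$ and $NC<N<\sigma<Y^2$.
\end{proof}

Now let $t\ne0$, $y>0$ and $z=|t|y$. Both operators $\theta_t=t\,\partial_t$ and $\theta_y=y\,\partial_y$ act as $\theta$ on functions of $z$. From $\ln m_t=t^{-1}\ln\cosh z$ we find
\begin{equation}\label{klog}
k=\frac{m_tK}{z^2},\qquad \theta_y\ln k=\frac Yt+E-2=U+\frac{1-t}{t}\,Y.
\end{equation}
Since $k=\frac12$ when $t\eta=0$, the function $k$ is positive everywhere.

\begin{proposition}\label{reflect}
For all $a,b>0$, the sum $M_t(a,b)+M_{1-t}(a,b)$ increases with $t$ on $[1,\infty)$.
\end{proposition}

\begin{proof}
Let $t>1$, $z_1=ty$ and $z_2=(t-1)y$. By \eqref{klog},
\[
\theta_y\ln\frac{k(t,\eta)}{k(1-t,\eta)}
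=U(z_1)-U(z_2)+z_1z_2\Bigl(\frac{\tanh z_2}{z_2}-\frac{\tanh z_1}{z_1}\Bigr).
\]
This is positive, because $z_1>z_2$ and $N>0$. The quotient equals $1$ at $y=0$, so $k(t,\eta)\geqslant k(1-t,\eta)$. Thus $\partial_t(m_t+m_{1-t})\geqslant0$, and homogeneity gives the result.
\end{proof}

\begin{proposition}\label{convex}
Let $T$ be $[\frac12,\infty)$ or $(-\infty,0)$, and fix $\eta\geqslant0$. Then $\alpha=\partial_\eta k/k$ is a strictly monotone function of $t\in T$. As $t$ runs over $T$, the quantity $\chi=\partial^2_\eta k/k$ is a strictly convex function of $\alpha$.
\end{proposition}

\begin{proof}
Let $t$ be an interior point of $T$, and first let $\eta>0$. Put $X=B-K/t$, which is positive by Property \ref{ric}. By \eqref{ode} and \eqref{klog},
\[
\theta_t\theta_y\ln k=\frac Zt-EB=-EX,\qquad\text{so that}\qquad
\partial_t\alpha=-\frac{EX}{2t\eta}\ne0.
\]
Since $\theta B=EB+2N$ and $\theta K=EK$, we have
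\[
\theta_yX=EX+2N,\qquad\theta_tX=EX+2N+B-X.
\]
Consequently $\theta_y\ln(EX)=E-B+2N/X$, and
\begin{align*}
\theta_t\theta_y\ln(EX)
&=-2\theta Y+\frac{2N}{X}\Bigl(\frac{\theta N}{N}+1-E-\frac{B+2N}{X}\Bigr)\\
&\leqslant-2\theta Y+2N\Bigl(\frac{5-E}{X}-\frac{B+2N}{X^2}\Bigr)\\
&\leqslant-2\theta Y+\frac{(5-E)^2N}{2(B+2N)}<0.
\end{align*}
Here we used Property \ref{ric}, maximized a quadratic polynomial in $1/X$, and applied Property \ref{key}.

Now $\chi=\partial_\eta\alpha+\alpha^2$. With $\eta$ fixed, this gives
\[
\frac{d\chi}{d\alpha}=\frac{\partial_t\chi}{\partial_t\alpha}=2\alpha+\partial_\eta\ln|\partial_t\alpha|,
\]
and therefore
\[
\frac{d^2\chi}{d\alpha^2}=2+\frac{\partial_t\partial_\eta\ln|\partial_t\alpha|}{\partial_t\alpha}
=2-\frac{\theta_t\theta_y\ln(EX)}{EX}>2.
\]
At $\eta=0$ we have $\partial_t\alpha=\frac12-t\ne0$, so $d^2\chi/d\alpha^2\geqslant2$ there by continuity. Strict monotonicity and strict convexity extend to the end point $t=\frac12$, since $\alpha$ and $\chi$ are continuous.
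\end{proof}

\section{Inequalities among Power Mean Divergence Measures}

We need the following form of l'Hospital's rule for monotonicity. The use of the function $\Omega$ is taken from Pinelis \cite{pin}.

\begin{property}\label{hosp}
Let $\phi_1,\phi_2$ be smooth functions of $y>0$ such that $\phi_2\phi_2'$ has no zero. Put $\rho=\phi_1'/\phi_2'$ and $\Omega=\rho\phi_2-\phi_1$.
\begin{itemize}
\item[(i)] If $\Omega(0+)=0$ and $\rho$ is monotone, then $\phi_1/\phi_2$ is monotone. The direction is that of $\rho$ if $\phi_2\phi_2'>0$, and the opposite one otherwise.
\item[(ii)] If $\rho'$ has no zero, or if $\rho'$ has exactly one zero and $\Omega(0+)=0$, then $(\phi_1/\phi_2)'$ has at most one zero.
\end{itemize}
\end{property}

\begin{proof}
We have $(\phi_1/\phi_2)'=\phi_2'\Omega/\phi_2^2$ and $\Omega'=\rho'\phi_2$. Part (i) follows by integrating $\Omega'$ from $0$, and part (ii) by Rolle's theorem.
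\end{proof}

Suppose that $W_{u,v}>0$. Regard $f'_{r,s}(x)$ and $f'_{u,v}(x)$, and then $f_{r,s}(x)$ and $f_{u,v}(x)$, as functions of $y$. In both cases $\Omega(0+)=0$ and $\phi_2\phi_2'>0$. So Property \ref{hosp} applies to each of the steps
\begin{equation}\label{steps}
\frac{W_{r,s}}{W_{u,v}}\ \longrightarrow\ \frac{f'_{r,s}}{f'_{u,v}}\ \longrightarrow\ \frac{f_{r,s}}{f_{u,v}}.
\end{equation}

\begin{theorem}\label{main}
Let $r>1$ and $s<0$.
\begin{itemize}
\item[(i)] The chain
\begin{equation}\label{chain}
D_{r,1}\leqslant D_{r,s}\leqslant D_{1,s}\leqslant D_{r,0}\leqslant D_{1,0}
\end{equation}
holds if and only if
\begin{equation}\label{region}
r\leqslant1-s\leqslant\frac{r-1}{2^{1-1/r}-1}.
\end{equation}
\item[(ii)] The chain
\begin{equation}\label{xichain}
\xi_{r,1}\leqslant\xi_{r,s}\leqslant\xi_{1,s}\leqslant\xi_{r,0}\leqslant\xi_{1,0}
\end{equation}
holds if and only if
\begin{equation}\label{xiregion}
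r\leqslant1-s\quad\text{and}\quad\frac{1-2^{-1/r}}{r-1}\leqslant\frac{2^{-1/s}-1}{1-s}.
\end{equation}
\item[(iii)] The four gaps in \eqref{chain} (each term minus the preceding one) all have convex generators if and only if $r+s=1$. In that case we also have, with best constants,
\begin{equation}\label{reverse}
\frac{D_{1,0}}{\ell(1,0)}\leqslant\frac{D_{r,0}}{\ell(r,0)}\leqslant\frac{D_{1,s}}{\ell(1,s)}
\leqslant\frac{D_{r,s}}{\ell(r,s)}\leqslant\frac{D_{r,1}}{\ell(r,1)}.
\end{equation}
\end{itemize}
\end{theorem}

Two propositions prepare the proof. The first deals with the third link, the only one in which four different means occur.

\begin{proposition}\label{third}
Let $r>1$ and $s<0$. If $r+s\leqslant1$, then $W_{r,0}/w_s$ increases with $y$, and
\[
D_{1,s}\leqslant D_{r,0},\qquad \xi_{1,s}\leqslant\xi_{r,0}.
\]
If $r+s>1$, both inequalities fail.
\end{proposition}

\begin{proof}
We have
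\begin{equation}\label{factor}
\kappa(1,s)-\kappa(r,0)=(1-r-s)(2r-2s-1).
\end{equation}
If $r+s>1$, this is negative, and \eqref{local} gives $W_{1,s}>W_{r,0}$ for small $y>0$. Then $f_{1,s}>f_{r,0}$ and $g_{1,s}>g_{r,0}$ just to the left of $x=1$, so both inequalities fail by Property \ref{point}.

Let $s=1-r$. By \eqref{local} and \eqref{factor}, the positive function
\[
\rho=\frac{W_{r,0}'}{w_s'}=\frac{r-1}{r}\,\frac{w_r'}{w_s'}
\]
tends to $1$ as $y\to0$. It decreases by Property \ref{wprop}. Apply Property \ref{hosp}(i) with $\phi_1=W_{r,0}$ and $\phi_2=w_s$. Since $\Omega(0+)=0$ and $w_sw_s'<0$, the quotient $W_{r,0}/w_s$ increases.

If $s<1-r$, then $\tau_s\geqslant\tau_{1-r}$, and
\[
\frac{W_{r,0}}{w_s}=\frac{W_{r,0}}{w_{1-r}}\cdot\frac{w_{1-r}}{w_s}
\]
is a product of positive increasing functions.

Thus $W_{r,0}\geqslant W_{1,s}$ whenever $r+s\leqslant1$. Integration from $x=1$ gives $f_{r,0}\geqslant f_{1,s}$ and $g_{r,0}\geqslant g_{1,s}$.
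\end{proof}

\begin{proposition}\label{first}
Let $r>1$ and $s\leqslant1-r$. Then
\begin{align*}
D_{r,1}\leqslant D_{1,s}&\iff \ell(r,1)\leqslant\ell(1,s),\\
\xi_{r,1}\leqslant\xi_{1,s}&\iff g_{r,1}(0+)\leqslant g_{1,s}(0+).
\end{align*}
Moreover, $\phi=f_{1,s}-f_{r,1}$ is convex if and only if $s=1-r$.
\end{proposition}

\begin{proof}
The conditions on the right are necessary by Property \ref{point}. The sign of $\phi''$ is that of $w_s-w_r$. If $s=1-r$, Property \ref{wprop} gives $\phi''\geqslant0$, and all the assertions follow.

Let $s<1-r$. The monotone quotient $\tau_r/\tau_s$ tends to $(2r-1)/(1-2s)<1$ as $y\to\infty$. So the function
\[
\Bigl(\ln\frac{w_s}{w_r}\Bigr)'=\tau_r-\tau_s
\]
is nonnegative on an initial interval, which may be empty, is negative afterwards, and has a negative limit. Since $w_s(0)=w_r(0)$, there is $x_0\in(0,1]$ with $\phi''<0$ on $(0,x_0)$ and $\phi''\geqslant0$ on $[x_0,1]$. In particular $\phi$ is not convex.

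As $\phi(1)=\phi'(1)=0$, we have $\phi\geqslant0$ on $[x_0,1]$. If $\phi(0+)\geqslant0$, concavity gives $\phi\geqslant0$ on $(0,x_0]$ as well.

The function $g_{1,s}-g_{r,1}$ has derivative $(x-1)\phi''$. It increases on $(0,x_0]$ and decreases to $0$ on $[x_0,1]$. So it is nonnegative if its limit at $0$ is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{mix}, the generators of the first two gaps in \eqref{chain} are positive multiples of $f_{1,s}-f_{r,1}$. By Example \ref{exG}, $W_{r,0}\leqslant1=W_{1,0}$. So the last gap always has a convex generator, and the last link of both chains always holds.

By Proposition \ref{third}, the third link of either chain holds exactly when $r\leqslant1-s$, and this is also the exact condition for the third gap to have a convex generator. Under this condition Proposition \ref{first} decides the first two links. Inserting the values \eqref{ell} and \eqref{gzero}, we obtain (i), (ii) and the first assertion of (iii).

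Finally let $r+s=1$. The functions $w_s/w_r$, $W_{r,0}/w_s$ and $1/W_{r,0}$ increase, and $W_{r,s}$ is a convex combination of $w_r$ and $w_s$. Hence in the list $W_{r,1},W_{r,s},W_{1,s},W_{r,0},W_{1,0}$, each term divided by the preceding one increases with $y$. By \eqref{steps}, the corresponding quotient of generators also increases. Its supremum is therefore the quotient of the numbers $\ell$. With Property \ref{point}, this proves \eqref{reverse} and its sharpness.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Taneja's two chains are the case $(r,s)=(2,-1)$. For $r=2$, condition \eqref{region} reads $-\sqrt2\leqslant s\leqslant-1$. For every $r>1$ it defines an interval of positive length, because $2^c<1+c$ for $0<c<1$.
\item[(ii)] The proof in \cite{tan1} bounds one second derivative by another. By part (iii), such bounds can give the whole chain only on the edge $r+s=1$ of the region \eqref{region}.
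\item[(iii)] The last link of \eqref{chain} and its reverse are due, for means, to Wu and Debnath \cite{wud}.
\end{itemize}
\end{remark}

On the edge $r+s=1$ the four orders are symmetric about $\frac12$. If this symmetry is kept, the two inner orders can also be moved.

\begin{theorem}\label{four}
Let $r>u\geqslant1$. Then
\begin{equation}\label{fourchain}
D_{r,u}\leqslant D_{r,1-r}\leqslant D_{u,1-r}\leqslant D_{r,1-u}\leqslant D_{u,1-u}.
\end{equation}
Moreover, for $s<1-u$, the inequality $D_{u,s}\leqslant D_{r,1-u}$ holds if and only if $r+s\leqslant1$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{three}
D_{r,u}\leqslant D_{r,v}\leqslant D_{u,v}\qquad(r>u\geqslant1,\ \ 1-r\leqslant v\leqslant0).
\end{equation}
By Property \ref{wprop}, $w_u\geqslant w_r$ and $w_v\geqslant w_r$. By \eqref{W}, $W_{u,v}$ is a convex combination of $w_u$ and $w_v$. Hence
\[
W_{r,u}=w_r-\frac{u-1}{r-u}(w_u-w_r)\leqslant w_r\leqslant W_{u,v}.
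\]
So $D_{r,u}\leqslant D_{u,v}$, and \eqref{mix} gives \eqref{three}.

The choices $v=1-r$ and $v=1-u$ give all the links of \eqref{fourchain} except the third. Both sides of that link have the denominator $r+u-1$, so it follows from
\[
M_u+M_{1-u}\leqslant M_r+M_{1-r},
\]
which is Proposition \ref{reflect}.

For the last assertion, the case $r+s=1$ has just been proved. If $r+s<1$, then the third link and \eqref{three}, each with $1-s$ as the largest order, give
\[
D_{u,s}\leqslant D_{1-s,1-u}\leqslant D_{r,1-u}.
\]
If $r+s>1$, then
\[
\kappa(u,s)-\kappa(r,1-u)=(1-r-s)(2r-2u-2s+1)<0,
\]
and the inequality fails by \eqref{local} and Property \ref{point}.
\end{proof}

\section{Comparison of Two Divergence Measures}

We now compare two arbitrary members of one of the following families of pairs of orders:
\begin{align*}
\mathcal F_1&=\bigl\{(r,s):\ r,s\in\{0\}\cup[\tfrac12,\infty),\ (r,s)\ne(0,0)\bigr\},\\
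\mathcal F_2&=\bigl\{(r,s):\ r<0,\ s<0\bigr\},\\
\mathcal F_3&=\bigl\{(t,1):\ t\in\mathbb R\bigr\}\cup\bigl\{(t,0):\ t\geqslant\tfrac12\bigr\}.
\end{align*}
The measures $M_{SA}$, $\frac12M_{SG}$, $h$ and $I$ occur in both $\mathcal F_1$ and $\mathcal F_3$. The family $\mathcal F_3$ also gives $\frac14\Delta$ and the \"{O}sterreicher--Vajda divergences of all finite orders.

\begin{theorem}\label{comp}
Let $(r,s)$ and $(u,v)$ belong to the same family $\mathcal F_j$.
\begin{itemize}
\item[(i)] The inequality $D_{r,s}\leqslant D_{u,v}$ holds if and only if
\begin{equation}\label{crit}
\kappa(r,s)\geqslant\kappa(u,v)\quad\text{and}\quad\ell(r,s)\leqslant\ell(u,v).
\end{equation}
\item[(ii)] On $(0,1)$, the quotient $R=f_{r,s}/f_{u,v}$ is monotone or has exactly one critical point $x_*$. The best constants in
\[
c_-D_{u,v}\leqslant D_{r,s}\leqslant c_+D_{u,v}
\]
are the least and the greatest of the numbers $1$, $\ell(r,s)/\ell(u,v)$ and, if $R$ is not monotone, $R(x_*)$.
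\end{itemize}
\end{theorem}

The form of \eqref{crit}, with one condition at each end of $(0,1)$, is modelled on the comparison theorems of P\'{a}les \cite{pal1,pal2} for Gini and Stolarsky means.

Consider any of the three quotients in \eqref{steps} as a function of $y>0$. We call it \textit{simple} if it is monotone, or if $\kappa(r,s)\ne\kappa(u,v)$ and its derivative has exactly one zero. For a positive quotient, this property does not change when the two pairs are interchanged. The next two propositions show that $R$ is simple. The first uses a variation diminishing argument of the kind developed in Karlin \cite{kar}, with Proposition \ref{convex} supplying the required sign condition.

\begin{proposition}\label{simple12}
If both pairs belong to $\mathcal F_1$, or both to $\mathcal F_2$, then $R$ is simple.
\end{proposition}

\begin{proof}
Let $T=[\frac12,\infty)$ in the first case and $T=(-\infty,0)$ in the second. For every pair $(r,s)$ in the family there is a probability measure $\mu$, with compact support in $T$, such that
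\[
e^yy^{-2}f_{r,s}(x)=\int_Tk(t,\eta)\,d\mu(t).
\]
If $r,s\in T$, then $\mu$ is uniform on the interval between $r$ and $s$, or is a point mass when $r=s$. For a pair $(r,0)$ we use the identity $M_{1/2}-M_0=M_1-M_{1/2}$. It shows that $\mu$ has the decreasing density
\[
b_r=\frac1r\bigl(\mathbf 1_{[1/2,1]}+\mathbf 1_{[1/2,r]}\bigr).
\]

Let $\mu_1,\mu_2$ be the measures of the two pairs. If they are equal, then $R=1$, so assume that they differ. We claim that, after interchanging the pairs if necessary, the following holds.
\begin{itemize}
\item[($*$)] For every $c>0$ there are $t_1\leqslant t_2$ in $T$ such that $\mu_1-c\mu_2$ is nonpositive on $[t_1,t_2]$, nonnegative outside this interval, and not concentrated on $\{t_1,t_2\}$.
\end{itemize}
If one measure is a point mass, take it as $\mu_2$, and let $t_1=t_2$ be its support. Otherwise both measures have densities, and $\mu_1-c\mu_2\ne0$. It is then enough that the quotient of the densities, on the support of $\mu_2$, has sublevel sets that are intervals. There are two cases.

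Suppose that one measure is uniform. Take it as $\mu_2$; if both are uniform, take as $\mu_2$ one with the larger left end point. The quotient of the densities then decreases on the support of $\mu_2$.

Suppose that the densities are $b_r$ and $b_u$ with $r>u$. If $r\geqslant1$, then $b_r/b_u$ increases on the support of $b_u$. If $r<1$, then $b_u/b_r$ takes values proportional to $1,\frac12,1$ on three consecutive intervals. This proves ($*$).

Put $\Phi_j(\eta)=\int k\,d\mu_j$, and regard $R=\Phi_1/\Phi_2$ as a smooth function of $\eta\in[0,\infty)$. Suppose that $R'(\eta_0)=0$, and let $c=R(\eta_0)$ and $\beta=\mu_1-c\mu_2$. At $\eta_0$ we have
\begin{equation}\label{moments}
\int k\,d\beta=\int\alpha k\,d\beta=0,\qquad \Phi_2R''=\int\chi k\,d\beta.
\end{equation}
Take $t_1,t_2$ from ($*$). The case $t_1=t_2=\frac12$ cannot occur, because the strict monotonicity of $\alpha$ would give $\int(\alpha-\alpha|_{t=1/2})k\,d\beta\ne0$.

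Let $c_0+c_1\alpha$ be the chord of the graph of $\chi$ against $\alpha$ through the points given by $t_1$ and $t_2$, or the tangent if $t_1=t_2$. By Proposition \ref{convex}, $\chi-c_0-c_1\alpha$ is negative on $(t_1,t_2)$ and positive outside $[t_1,t_2]$. Hence ($*$) and \eqref{moments} give
\[
\Phi_2R''=\int(\chi-c_0-c_1\alpha)\,k\,d\beta>0.
\]

So $R''>0$ at every zero of $R'$. It follows that $R'$ has at most one zero in $[0,\infty)$. If the two values of $\kappa$ agree, then $R'(0)=0$ by \eqref{local}, and $R$ is monotone.
\end{proof}

\begin{proposition}\label{simple3}
If both pairs belong to $\mathcal F_3$, then $R$ is simple.
\end{proposition}

\begin{proof}
Let $W_1,W_2$ be the functions \eqref{W} of the two pairs. They are positive by Examples \ref{exA} and \ref{exG}. By Property \ref{hosp} and \eqref{steps}, it suffices to show that $\gamma=W_1/W_2$ is simple. Each $W_j$ is monotone, so we may assume that neither is constant. Then $W_j'\ne0$ for $y>0$, and $W_j''(0)\ne0$.

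Suppose that the pairs are $(t,1)$ and $(u,1)$. Then
\[
(\ln\gamma)'=\tau_u\Bigl(1-\frac{\tau_t}{\tau_u}\Bigr).
\]
The quotient $\tau_t/\tau_u$ is constant or strictly monotone, and its limit at $y=0$ is $(\kappa(t,1)+1)/(\kappa(u,1)+1)$. Hence $\gamma$ is simple.

In the remaining cases we may take $W_1=W_{u,0}$ with $u>\frac12$, $u\ne1$, and $W_2=W_{t,1}$ or $W_{t,0}$ with $t\notin\{0,\frac12\}$. If $t=u$, then $W_1$ is an affine function of $W_2$, and $\gamma$ is monotone.

If $t<\min\{0,1-u\}$, then $W_2=w_t$, and $\gamma$ increases. For $u>1$ this is Proposition \ref{third}. For $u<1$ it holds because $W_1$ increases and $W_2$ decreases.

For all other $t$, Property \ref{wprop} applies, with $t$ and $u$ interchanged if $t>u$. It shows that $\rho=W_1'/W_2'$ has no critical point. By Property \ref{hosp}(ii), $\gamma'$ has at most one zero. If the two values of $\kappa$ agree, then $\rho(0+)=1$ by \eqref{local}. In that case $\Omega(0+)=0$, and $\gamma$ is monotone by Property \ref{hosp}(i).
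\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
By Property \ref{point}, the best constants are $\inf R$ and $\sup R$. As $y\to0$,
\[
R=1-\frac{\kappa(r,s)-\kappa(u,v)}{12}\,y^2+O(y^4).
\]
As $y\to\infty$, the quotient $R$ tends to $L=\ell(r,s)/\ell(u,v)$. Since $R$ is simple, these facts give (ii). They also give the necessity of \eqref{crit}.

Assume \eqref{crit}. If $R$ is monotone, it lies between $1$ and $L\leqslant1$. Otherwise $\kappa(r,s)>\kappa(u,v)$. Then $R$, as a function of $y$, decreases from $1$ until its only critical point and increases to $L\leqslant1$ afterwards. In both cases $R\leqslant1$.
\end{proof}

\begin{example}
For orders at least $\frac12$, repeated use of \eqref{kouba} compares two differences whose intervals of orders are not strictly nested. Theorem \ref{comp} covers nested intervals too. For instance, $\kappa(3,2)=\kappa(4,\frac12)=23$ and $\ell(3,2)<\ell(4,\frac12)$. This gives the sharp inequality
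\[
7(M_3-M_2)\leqslant2(M_4-M_{1/2}).
\]
\end{example}

\begin{example}
Taneja \cite[Section 6]{tan1} observed numerically that $\frac12M_{SG}=D_{2,0}$ and the Jensen--Shannon divergence are not comparable. For $r\geqslant\frac12$, Theorem \ref{comp} gives
\[
I\leqslant D_{r,0}\iff r\leqslant\tfrac32,\qquad\qquad D_{r,0}\leqslant I\iff r\geqslant r_0,
\]
where $r_0=2.061\ldots$ is the root greater than $1$ of $2^{1-1/r}=r\ln2$. Indeed, $\kappa(1,1)=0$ and $\kappa(r,0)=r(2r-3)$. The function $\ell(r,0)=2^{-1/r}/r$ increases up to $r=\ln2$ and then decreases to $0$, and it exceeds $\ell(1,1)=\frac12\ln2$ at $r=\frac12$ and at $r=\frac32$. Thus, among these orders, the two measures are incomparable exactly when $\frac32<r<r_0$.
\end{example}

\begin{remark}
Some restriction on the orders is needed in Theorem \ref{comp}(i). The criterion forces two pairs with the same $\kappa$ and the same $\ell$ to have the same generator, and this fails in the following cases.
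\begin{itemize}
\item[(i)] The criterion does not hold for all positive orders. We have $\kappa(t,t)=\kappa(1-t,1-t)$. The difference $\ell(t,t)-\ell(1-t,1-t)$ is negative for small $t>0$ and positive at $t=\frac13$, so it vanishes at some $t\in(0,\frac13)$. The two generators differ, because $f_{t,t}(x)-\ell(t,t)\sim2^{-1/t}t^{-1}x^t\ln x$ as $x\to0$, for every $t>0$.
\item[(ii)] The pair $(2,-1)$, which gives $\frac13M_{SH}$, cannot be added to $\mathcal F_1$. It has $\kappa=3$ and $\ell=0.235\ldots$. An arc of the ellipse $\kappa=3$ inside $\mathcal F_1$ joins $(2,\frac12)$, where $\ell=0.304\ldots$, to the diagonal point with both orders $(1+\sqrt3)/2$, where $\ell=0.223\ldots$. So some pair $(r,s)$ on this arc, with $r>s$, has the same $\kappa$ and $\ell$ as $(2,-1)$. But $f'_{2,-1}(0+)=-\frac23$, whereas $f'_{r,s}(0+)$ is $0$, $-2/(\sqrt{33}-3)$ or $-\infty$ according as $s>1$, $s=1$ or $s<1$.
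\end{itemize}
We do not give a criterion for four unrestricted real orders.
\end{remark}

\section{Refinement Inequalities}

We return to the five measures in \eqref{taneja}. The comparison theorem allows new terms to be placed between them, including common bounds for the incomparable measures $\frac12M_{SG}$ and $I$.

\begin{theorem}\label{refine}
We have
\begin{equation}\label{refined}
\begin{aligned}
M_{SA}&\leqslant D_{1,-\sqrt2}\leqslant\tfrac13M_{SH}\leqslant\tfrac14\Delta\leqslant D_{3/2,1}
\leqslant\min\bigl\{\tfrac12M_{SG},\,I\bigr\}\\
&\leqslant\max\bigl\{\tfrac12M_{SG},\,I\bigr\}\leqslant D_{1,1-\sqrt2}\leqslant h.
\end{aligned}
\end{equation}
The new orders are optimal in the following sense.
\begin{itemize}
\item[(i)] The least real $t$ with $M_{SA}\leqslant D_{t,1}$ is $-\sqrt2$.
\item[(ii)] The only real $t$ with $\frac14\Delta\leqslant D_{t,1}\leqslant\frac12M_{SG}$ are $-1$ and $\frac32$.
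\item[(iii)] The least real $t$ with $\frac12M_{SG}\leqslant D_{t,1}$ is $1-\sqrt2$.
\end{itemize}
\end{theorem}

\begin{proof}
Every measure in \eqref{refined} except $\frac13M_{SH}$ comes from $\mathcal F_3$. The values of \eqref{kappa} and \eqref{ell} are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|}\hline
\text{measure}&\kappa&\ell\\\hline
M_{SA}&5&(\sqrt2-1)/2\\
D_{1,-\sqrt2}&3+\sqrt2&(\sqrt2-1)/2\\
\frac14\Delta&2&1/4\\
D_{3/2,1}&2&2^{1/3}-1=0.259\ldots\\
\frac12M_{SG}&2&\sqrt2/4=0.353\ldots\\
I&0&(\ln2)/2=0.346\ldots\\
D_{1,1-\sqrt2}&4-3\sqrt2&\sqrt2/4\\
h&-1&1/2\\\hline
\end{array}
\]
Theorem \ref{comp}(i) now gives all the links that do not involve $M_{SH}$. The link $\frac13M_{SH}\leqslant\frac14\Delta$ is contained in Theorem \ref{main}.

For the remaining link it suffices to show that $w_{-\sqrt2}\leqslant W_{2,-1}$. The function $\eta\mapsto\ln\cosh\sqrt\eta$ is increasing and concave, so
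\begin{align*}
\tfrac12\ln\cosh2y+2\ln\cosh y&\leqslant\tfrac52\ln\cosh\bigl(\sqrt{8/5}\,y\bigr)\\
&\leqslant\bigl(2+\tfrac1{\sqrt2}\bigr)\ln\cosh(\sqrt2\,y).
\end{align*}
Together with the arithmetic--geometric mean inequality, this gives
\[
w_{-\sqrt2}\leqslant w_2^{1/3}w_{-1}^{2/3}\leqslant\tfrac13w_2+\tfrac23w_{-1}=W_{2,-1}.
\]

For $t<0$, the number $\ell(t,1)=1/(2-2t)$ increases strictly with $t$. So (i) and (iii) follow from the equal values of $\ell$ in the table. The inequalities in (ii) force $\kappa(t,1)=2t^2-t-1=2$, whose roots are $-1$ and $\frac32$. Both values are admissible by \eqref{refined}.
\end{proof}

\end{document}
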